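\documentclass{article}
\usepackage[a4paper, total={6.6in, 9.8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\re}{Re}

\title{When a higher tax hinders the green transition of firms: The role of dynamically adjusted transition risk and discrete revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a higher tax on brown production is sure to favor the green transition in the two-firm evolutionary model with adjustment costs of Radi and Westerhoff. The basin of attraction of the green equilibrium grows with the tax, over the whole range of taxes, if and only if green technology progress is at least as strong as the dynamic adjustment of transition risk. Otherwise, for every positive intensity of choice and total adjustment cost, a tax increase can backfire arbitrarily close to the level that guarantees the transition. If the industry starts within distance $\eps$ of the brown equilibrium, the likelihood of the transition then rises and falls as the tax increases. On any compact interval of taxes just below the guaranteeing level, the number of falls of a fixed, sufficiently small size is of exact order $\log(1/\eps)$. If the dynamic adjustment exceeds technology progress by more than half the total adjustment cost, then for a suitably high intensity of choice and small $\eps$ the likelihood swings repeatedly between almost one and almost zero. However, a tax increase never turns a full transition into a complete failure.

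\medskip
\noindent\textbf{Keywords:} Green transition; Transition risk; Adjustment costs; Replicator dynamics; Basins of attraction; Log-periodic oscillations.

\noindent\textbf{JEL classification:} C62, C73, Q55, Q58.
\end{abstract}

\section{Introduction}

A government that cannot enact a carbon tax high enough to guarantee decarbonization will usually settle for the highest tax it can get. This practice presumes that a higher tax is at least as likely to succeed as a lower one. When the long-run outcome depends on the initial state of an industry, the presumption is a statement about basins of attraction, and it needs a proof.

In this paper, we examine it in the model of \citet{RW}. Two firms choose between a green and a brown technology and pay a cost whenever they switch. Green production is more profitable when the rival is green, because of green technology progress. So is brown production, because the threat of regulation fades as the industry becomes greener; this is the dynamic adjustment of transition risk. Radi and Westerhoff distinguish nine scenarios and show that a sufficiently high tax guarantees the transition. Comparing basins across scenarios, they conclude that more transition risk makes failure less likely. The natural strengthening of their result is that every tax increase enlarges the green basin. Our aim is to establish exactly when this is true and by how much it can fail.

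We proceed in three stages. First, we collect the monotonicity properties that do hold. Second, we study an industry that is almost entirely brown when the tax is introduced. Third, we let the intensity of choice grow in order to measure how large the adverse effects can be.

We obtain the following results. Let $a$ be the excess of the dynamic adjustment of transition risk over green technology progress. If $a\le 0$, a higher tax never shrinks the green basin. If $a>0$, monotonicity fails for all positive values of the total adjustment cost and of the intensity of choice. To quantify the failure, we take the share of the box $[0,\eps]^2$ around the brown equilibrium that lies in the green basin. We consider the taxes at which the brown equilibrium is a repellor and both a full and a partial transition are stable (Scenario 7). Around every such tax at which a nearly brown industry can become green at all, this share drops a number of times of order $\log(1/\eps)$, each time by an amount that does not vanish with $\eps$. The lower bound is matched by an upper bound of the same order. In particular, the guaranteeing tax is the smallest level beyond which all tax increases are safe.

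The drops depend on the parameters and may be minute when the intensity of choice is low. When $2a$ exceeds the total adjustment cost, a high intensity of choice and a small $\eps$ bring them arbitrarily close to one. The damage is nevertheless limited to one firm: no initial state leads to two green firms under one tax and to two brown firms under a higher one. Our negative results concern initial states close to a vertex. We do not decide whether the area of the green basin in the entire unit box is monotone when $a>0$.

The remainder is organized as follows. Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} recalls the model. Section \ref{sec:mono} gives the monotonicity results. Section \ref{sec:main} contains the main results on tax increases that backfire. Section \ref{sec:beta} treats a high intensity of choice, and Section \ref{sec:conc} sums up. Appendix \ref{app:A} states auxiliary properties of the model, and Appendix \ref{app:B} contains the proofs.

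\section{Related literature}\label{sec:lit}

\subsection{Replicator dynamics, basins of attraction, and log-periodic oscillations}

Without adjustment costs, the model is the exponential weights dynamics in a symmetric $2\times2$ game. \citet{CFMP} prove that in the anti-coordination case all orbits off the diagonal converge to an asymmetric vertex, and \citet{Wang} study convergence for all such games. Our argument that the gap between the firms keeps widening is in the spirit of these papers. The case that matters for us does not occur there, since a full and a partial transition can both be hyperbolic attractors only if switching is costly.

For $a>0$ the model is a planar competitive map. It is known that the basins of such maps are typically separated by increasing curves, see \citet{KM}, and we use this idea. It is also known that the folding of a noninvertible duopoly map can produce disconnected basins, see \citet{BK}. Our main result does not require folding. It holds for an arbitrarily low intensity of choice, where the map is close to the identity.

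The underlying phenomenon is familiar in other fields. Iteration near a repelling fixed point produces periodic functions of the logarithm of the distance to that point. Such functions appear in branching processes (\citealp{Harris,KMcG}) and in hierarchical models of statistical mechanics (\citealp{DIL}). They are often so nearly constant that the difficulty is to prove that they oscillate. \citet{KMcG} and \citet{CG} approach this question through continuation to the complex plane, as does \citet{Ushiki} for the related splitting of separatrices. We borrow this strategy, as well as the idea of \citet{Melnikov} of measuring a splitting along a limiting orbit. These results do not cover our map, which is neither a generating function nor an entire diffeomorphism.

\subsection{Policy implications}

The closest work is \citet{RW}, whose scenarios and notation we adopt. Their result that a high enough tax ensures the transition is unaffected, and our findings give a further reason for their advice not to relax transition risk as the industry becomes greener. Monotone responses of adaptive dynamics under strategic complementarities are standard, see \citet{Ech}; the case $a\le0$ is an instance. The adverse effect that we find differs from the green paradox of \citet{Sinn}, in which resource owners anticipate future policy. Here firms are myopic and the tax is constant over time.

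\section{Model Setup}\label{sec:model}

Let $\Pi^{XY}$ be the profit of a firm that uses technology $X\in\{G,B\}$ against a rival that uses $Y$. Switching to green costs $C^G\ge0$, switching to brown costs $C^B\ge0$, and $\beta$ is the intensity of choice. Put
\begin{equation}
a=(\Pi^{BG}-\Pi^{BB})-(\Pi^{GG}-\Pi^{GB}),\qquad b=\Pi^{BB}-\Pi^{GB},\qquad C=C^G+C^B .
\end{equation}
The first bracket in $a$ measures the dynamic adjustment of transition risk and the second measures green technology progress. \emph{We assume $\beta>0$ and $C>0$ throughout.} A lump-sum tax $\tau$, or the expected value of a threatened one, is subtracted from both $\Pi^{BB}$ and $\Pi^{BG}$. Only $b-\tau$ matters, so we allow every real $\tau$.

Let $x_t$ and $y_t$ be the probabilities that firms 1 and 2 are green at time $t$. Define
\begin{equation}\label{eq:h}
q(y)=e^{\beta(\tau-b-C^G-ay)},\qquad p=e^{\beta C}q,\qquad h(x,q)=x\,\frac{px}{1-x+px}+(1-x)\,\frac{qx}{1-x+qx}.
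\end{equation}
The two fractions are the probabilities of choosing green for a firm that is currently green and currently brown, respectively. The model of \citet{RW} is the map of $[0,1]^2$ given by
\begin{equation}\label{eq:T}
(x_{t+1},y_{t+1})=T(x_t,y_t)=\big(h(x_t,q(y_t)),\,h(y_t,q(x_t))\big).
\end{equation}
On the diagonal it reduces to $d(x)=h(x,q(x))$. We add a subscript $\tau$ when needed. The equilibria $\eta_{11}=(1,1)$ and $\eta_{00}=(0,0)$ represent the green transition and its failure, while $\eta_{10}=(1,0)$ and $\eta_{01}=(0,1)$ represent a partial transition. We write $\B_\tau(\eta)$ for the set of states whose orbits converge to $\eta$.

The Jacobian matrix at $\eta_{00}$ is $\lambda I$, where
\begin{equation}
\lambda=q(0)=e^{\beta(\tau-b-C^G)}.
\end{equation}
For $a>0$, let
\begin{equation}
\tau^*=a+b+C^G=\Pi^{BG}-\Pi^{GG}+C^G,\qquad \TT=\big(\tau^*-\min\{a,C\},\ \tau^*\big).
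\end{equation}
Taxes above $\tau^*$ yield Scenario 9 of Radi and Westerhoff, in which the transition is certain. Taxes in $\TT$ yield their Scenario 7, which is characterized by $\lambda>1$ and $q(1)<1<p(1)$. There $\eta_{00}$ is a repellor and the other three vertices are hyperbolic attractors. Moreover, there is a saddle $(1,\eta^+)$, where
\begin{equation}\label{eq:etaplus}
\frac{\eta^+}{1-\eta^+}=\frac{e^{\beta\gamma}-1}{e^{\beta(C-\gamma)}-1},\qquad \gamma=\tau^*-\tau .
\end{equation}

We measure the likelihood of the green transition of a nearly brown industry by
\begin{equation}
P_\eps(\tau)=\eps^{-2}\,\mathrm{area}\big(\B_\tau(\eta_{11})\cap[0,\eps]^2\big).
\end{equation}
Very small values of $\eps$ arise naturally. If the untaxed industry is locked into brown production, it approaches $\eta_{00}$ geometrically. Hence $\log(1/\eps)$ is roughly proportional to the time that passes before the tax is introduced.

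\section{Dynamics of the model: what a higher tax guarantees}\label{sec:mono}

\begin{proposition}\label{prop:mono}
Let $\tau<\tau'$.
\begin{itemize}
\item[(1)] If $a\le0$, then $\B_\tau(\eta_{11})\subseteq\B_{\tau'}(\eta_{11})$ and $\B_{\tau'}(\eta_{00})\subseteq\B_\tau(\eta_{00})$.
\item[(2)] For every $a$, the sets $\B_\tau(\eta_{11})$ and $\B_{\tau'}(\eta_{00})$ are disjoint.
\end{itemize}
\end{proposition}

When technology progress dominates, a greener rival reinforces the tax. When the dynamic adjustment dominates, the tax has two opposing effects on a firm. It lowers brown profits directly, but it also makes the rival greener, which relaxes transition risk. Part (2) shows that the second effect cannot reverse the long-run choices of both firms. The next section shows that it can reverse the choice of one.

\section{Dynamics of the model when the adjustment of transition risk dominates}\label{sec:main}

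\subsection{Oscillations of the likelihood of the green transition}

Call a tax $\tau\in\TT$ \emph{effective} if $\B_\tau(\eta_{11})$ contains states arbitrarily close to $\eta_{00}$. For any other tax in $\TT$, we have $P_\eps(\tau)=0$ for small $\eps$.

\begin{proposition}\label{prop:law}
Let $a>0$. There is a continuous function $\Lambda:\TT\times\mathbb R\to[0,1]$, of period one in its second argument, such that
\begin{equation}\label{eq:law}
P_\eps(\tau)=\Lambda\left(\tau,\ \frac{\log(1/\eps)}{\beta(\tau-b-C^G)}\right)+O(\eps)\qquad\text{as }\eps\to0,
\end{equation}
uniformly on compact subsets of $\TT$. Moreover, there is a nonempty interval $(\hat\tau,\tau^*)\subseteq\TT$ with the following properties:
\begin{itemize}
\item[(1)] every tax in $(\hat\tau,\tau^*)$ is effective;
\item[(2)] $\Lambda(\tau,\cdot)$ is nonconstant for every effective $\tau$, except possibly for a subset of $(\hat\tau,\tau^*)$ that has no accumulation point in $(\hat\tau,\tau^*]$.
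\end{itemize}
\end{proposition}

The second argument of $\Lambda$ is the number of periods that the industry needs to leave the vicinity of $\eta_{00}$. Its fractional part determines the states at which the firms find themselves in the decisive revisions. In these revisions the lagging firm has to pass the threshold $\eta^+$ before the leading firm has become so green that transition risk is withdrawn. A tax increase of order $1/\log(1/\eps)$ hardly changes incentives, but it shifts this timing by a full period. The substance of the proposition is part (2), which says that timing matters for all profits and costs with $a>0$ and for every intensity of choice.

For an interval $I$ and $\delta>0$, let $N(I,\delta,\eps)$ be the largest $n$ for which there are taxes $\tau_1<\dots<\tau_{2n}$ in $I$ with
\[
P_\eps(\tau_{2j})\le P_\eps(\tau_{2j-1})-\delta,\qquad j=1,\dots,n .
\]
We call it the number of \emph{reversals} of size $\delta$.

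\begin{proposition}\label{prop:count}
Let $a>0$, and let $I\subset\TT$ be a compact interval with an effective tax in its interior.
\begin{itemize}
\item[(1)] For every sufficiently small $\delta>0$ there are $k_1,k_2>0$ such that, for all sufficiently small $\eps$,
\begin{equation}
k_1\log(1/\eps)\le N(I,\delta,\eps)\le k_2\log(1/\eps).
\end{equation}
\item[(2)] There is $k_3>0$ such that the following holds for all sufficiently small $\eps$. There are a nonempty open set of initial states in $[0,\eps]^2$ and taxes $\tau_1<\dots<\tau_{2n}$ in $I$, with $n\ge k_3\log(1/\eps)$, such that all these states converge to $\eta_{11}$ under $\tau_1,\tau_3,\dots$ and to $\eta_{10}$ under $\tau_2,\tau_4,\dots$.
\end{itemize}
\end{proposition}

Thus, for a given initial state, the successful taxes need not form a half-line. They can split into arbitrarily many pieces. Since $I$ can be placed as close to $\tau^*$ as we wish, we obtain the following characterization.

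\begin{corollary}\label{cor:iff}
The inclusion $\B_\tau(\eta_{11})\subseteq\B_{\tau'}(\eta_{11})$ holds for all $\tau<\tau'$ if and only if $a\le0$. If $a>0$, it holds for all $\tau_0\le\tau<\tau'$ if and only if $\tau_0\ge\tau^*$.
\end{corollary}

Note that the taxes that backfire can be chosen positive whenever a tax is needed to guarantee the transition, that is, whenever $\tau^*>0$.

\subsection{Effects on the risk of failure and effects of other policies}

The same phenomenon affects an industry that slides back from a nearly green state.

\begin{corollary}\label{cor:mirror}
Let $a>0$ and $\sigma=a+2b+C^G-C^B$. The share of $[1-\eps,1]^2$ that lies in $\B_\tau(\eta_{00})$ equals $P_\eps(\sigma-\tau)$. Hence, for $I$ and $\delta$ as in Proposition \ref{prop:count}, the number of disjoint tax increases in $\sigma-I$ that raise this likelihood of failure by at least $\delta$ is of order $\log(1/\eps)$.
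\end{corollary}

The taxes in $\sigma-\TT$ are those of Scenario 4 of Radi and Westerhoff. We next turn to other instruments, for which reversals are defined in the same way.

\begin{corollary}\label{cor:other}
Let the parameters depend continuously on a policy variable $s\in[0,1]$ and remain in Scenario 7.
\begin{itemize}
\item[(1)] Suppose that $\lambda$ is strictly monotone in $s$ and that the periodic function in \eqref{eq:law} is nonconstant for some $s$. Then, for small $\delta$ and $\eps$, the number of reversals of size $\delta$ is at least a positive multiple of $\log(1/\eps)$.
\item[(2)] Suppose that $\lambda$ does not depend on $s$. Then, for every $\delta>0$, the number of reversals of size $\delta$ stays bounded as $\eps\to0$.
\end{itemize}
\end{corollary}

Part (1) applies, at every effective tax outside the exceptional set of Proposition \ref{prop:law}, to a subsidy of the adjustment cost $C^G$ and to an increase in the evolutionary pressure $\beta$. Part (2) applies to more green technology progress (a higher $\Pi^{GG}$) and to more transition risk for the last brown firm (a lower $\Pi^{BG}$). These two policies do not alter the rate at which the industry leaves $\eta_{00}$.

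\section{Dynamics of the model with a high intensity of choice}\label{sec:beta}

Proposition \ref{prop:count} does not say how large $\delta$ is. For a low intensity of choice we expect it to be too small to show in a plot of the basins.\footnote{As an indication only, consider the function $M$ in \eqref{eq:M} for the limiting case $C=0$, where $\varphi(\xi)=\xi/(1+\xi)$. By Poisson summation, its first harmonic has amplitude $(2\pi/A)/\sinh(2\pi^2/A)$, with $A=\beta a$. This is about $2\cdot10^{-16}$ for $A=0.5$.} For a high intensity of choice the reversals can be as large as possible.

\begin{proposition}\label{prop:beta}
Let $2a>C$, and keep all profits and costs fixed.
\begin{itemize}
\item[(1)] Let $\tau\in\TT$ with $\gamma=\tau^*-\tau>C/2$, and put $Q=a-\gamma$ and $U=2\gamma-C$. Let $\ell>0$ be such that $\ell/Q$ is not an integer, and put $\Omega=Q\lceil\ell/Q\rceil-\ell$. Then, with $\eps=e^{-\beta\ell}$,
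\begin{equation}
\lim_{\beta\to\infty}P_\eps(\tau)=\begin{cases}1&\text{if }\Omega>U,\\ 0&\text{if }\Omega<U.\end{cases}
\end{equation}
\item[(2)] For every $n$ and every $\delta>0$ there are $\beta$, $\eps$, and taxes $\tau_1<\dots<\tau_{2n}$ in $\TT$ such that $P_\eps(\tau_j)>1-\delta$ for odd $j$ and $P_\eps(\tau_j)<\delta$ for even $j$.
\end{itemize}
\end{proposition}

The log-odds of being green start near $-\beta\ell$ and rise by about $\beta Q$ per period. Once they turn positive, transition risk is withdrawn and the rapid growth stops. The transition succeeds if the last step, which ends near $\beta\Omega$, carries both firms past the threshold $\beta U$. A higher tax can make the firms arrive one period earlier, green enough to lift the threat of regulation but not green enough for both to stay so.

\begin{example}\label{ex}
Take the values with which Radi and Westerhoff illustrate Scenario 7, namely $\Pi^{BB}=1.9$, $\Pi^{GB}=2.3$, $\Pi^{GG}=2.4$, $\Pi^{BG}=2.5$, $C^G=0.3$ and $C^B=0.4$, but let $\beta=200$. The initial state $(5\cdot10^{-12},\,4\cdot10^{-12})$ converges to $\eta_{11}$ for $\tau=0.015$ and to $\eta_{10}$ for $\tau=0.03$.
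\end{example}

\section{Conclusions}\label{sec:conc}

We have asked how far the policy conclusion of \citet{RW} can be strengthened. Every tax increase is safe exactly when green technology progress offsets the dynamic adjustment of transition risk. Otherwise, the guaranteeing tax $\tau^*$ is the smallest level beyond which all increases are safe. Just below it, the likelihood that a nearly brown industry becomes green oscillates with the tax, and the number of oscillations grows logarithmically as the initial state approaches the brown equilibrium. A regulator can rule out these reversals by setting the tax at $\tau^*$ or by relaxing transition risk no faster than green technology improves.

The mechanism rests on revisions that are simultaneous and take place at discrete dates, and our results concern long-run outcomes only. Staggered revisions, or noise that randomizes the time of departure from the brown equilibrium, may average the oscillations out. It also remains open whether the total area of the green basin is monotone in the tax when $a>0$, and whether the exceptional set in Proposition \ref{prop:law} is always empty.

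\appendix

\section{General properties of model \eqref{eq:T}}\label{app:A}

We write $z=x/(1-x)$ for the odds of $x$ and $\logit x=\log z$. We also put $A=\beta a$.

\begin{lemma}\label{lem:basic}
The following properties hold.
\begin{itemize}
\item[(P1)] We have $h_x>0$ on $[0,1]$ and $h_q>0$ for $0<x<1$. The odds of $h(x,q)$ are $zR(x,q)$, where $R$ is positive and smooth on $[0,1]\times(0,\infty)$ and has positive partial derivatives for $0<x<1$. Moreover, $R(0,q)=q$, $R(1,q)=p$ and $R\le1+q+qz$.
\item[(P2)] For $0<x<1$, the difference $h(x,q)-x$ lies in $[-1/p,\,q]$ and has the sign of $x(p-1)-(1-x)(1/q-1)$.
\item[(P3)] Let $a>0$. If $x_0\ge\tilde x_0$ and $y_0\le\tilde y_0$, then $x_t\ge\tilde x_t$ and $y_t\le\tilde y_t$ for all $t$, and for interior orbits $\logit\tilde y_t-\logit y_t$ is nondecreasing. In particular, $x_0\ge y_0$ implies $y_t\le d^t(y_0)$.
\item[(P4)] Let $a>0$ and $\tau\in\TT$. The triangle $0<y<x<1$ is invariant, and each of its orbits converges to $\eta_{10}$, $(1,\eta^+)$ or $\eta_{11}$. If $y_t>\eta^+$ for some $t$, the limit is $\eta_{11}$.
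\end{itemize}
\end{lemma}

For $\lambda>1$ we use the classical linearization of Poincar\'e,
\begin{equation}\label{eq:Phi}
\Phi(\xi,\zeta)=(\Phi_1,\Phi_2)(\xi,\zeta)=\lim_{n\to\infty}T^n(\lambda^{-n}\xi,\lambda^{-n}\zeta),\qquad \xi,\zeta\ge0 .
\end{equation}

\begin{lemma}\label{lem:w}
Let $a>0$ and $\lambda>1$.
\begin{itemize}
\item[(P5)] The limit \eqref{eq:Phi} exists and is real-analytic jointly in $(\xi,\zeta)$ and the parameters. It satisfies $\Phi(\lambda\xi,\lambda\zeta)=T(\Phi(\xi,\zeta))$, $D\Phi(0,0)=I$, $\Phi_2(\xi,0)=0$ and $\partial_\zeta\Phi_1\le0<\partial_\zeta\Phi_2$.
\item[(P6)] For $\tau\in\TT$ and $\xi>0$ there is $w(\xi)\in(0,\xi]$ such that $\Phi(\xi,\zeta)\in\B(\eta_{10})$ for $0\le\zeta<w(\xi)$ and $\Phi(\xi,\zeta)\in\B(\eta_{11})$ for $w(\xi)<\zeta<\xi$. The function $w$ is continuous jointly in $\xi$ and the parameters, and $w(\lambda\xi)=\lambda w(\xi)$.
\item[(P7)] We have $w(\xi)<\xi$ if and only if $\Phi(\xi,\xi)\in\B(\eta_{11})$. In that case, the orbit of $\Phi(\xi,w(\xi))$ converges to $(1,\eta^+)$.
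\end{itemize}
\end{lemma}

The main task is to show that $w$ is not linear. For $a>0$, consider the taxes $\tau\in\TT$ for which $d$ has no fixed point in $(0,1)$. Since $\lambda>1$ and $p(1)>1$, these are the taxes for which $R(x,q(x))>1$ on $[0,1]$. This condition is open, is preserved when $\tau$ increases, and holds at $\tau=\tau^*$ by (P1). These taxes therefore form a nonempty interval, which we denote by $(\hat\tau,\tau^*)$. For them, the whole diagonal except $\eta_{00}$ converges to $\eta_{11}$, so that $w(\xi)<\xi$ for all $\xi$.

At $\tau=\tau^*$ we have $\lambda=e^A$. For this tax, put $f(x)=h(x,e^A)$ and $\varphi(\xi)=\Phi_1(\xi,0)$. Then $\varphi(e^A\xi)=f(\varphi(\xi))$. Since $f(x)>x$ on $(0,1)$ and $f'(1)<1$, the function $\varphi$ maps $(0,\infty)$ onto $(0,1)$, and the series in
\begin{equation}\label{eq:M}
M(\xi)=\frac{\log\xi}{A}+\sum_{k\ge0}\big(1-\varphi(e^{kA}\xi)\big)-\sum_{k\ge1}\varphi(e^{-kA}\xi)
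\end{equation}
converge geometrically. Shifting the indices gives $M(e^A\xi)=M(\xi)$.

\begin{lemma}\label{lem:limit}
Let $a>0$. For each $\xi>0$, the function $\tau\mapsto w_\tau(\xi)$ is real-analytic on $(\hat\tau,\tau^*)$. For all sufficiently small $\xi$,
\begin{equation}\label{eq:limit}
\lim_{\tau\uparrow\tau^*}\frac{\eta^+\,\xi}{w_\tau(\xi)}=e^{AM(\xi)} .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:M}
For all $a,\beta,C>0$, the function $M$ is not constant.
\end{lemma}

\section{Technical results and proofs}\label{app:B}

We use three standard results. First, a rational map of degree $n\ge2$ has $2n-2$ critical points and $n+1$ fixed points on the Riemann sphere, counted with multiplicity. Second, if $g$ is holomorphic near $0$, $g(0)=0$ and $0<|g'(0)|<1$, then $g'(0)^{-n}g^n$ converges near $0$ to a holomorphic function $\kappa$ with $\kappa'(0)=1$ and $\kappa\circ g=g'(0)\kappa$ (Koenigs' theorem). For both, see \citet{Milnor}. Third, the local stable manifold of a hyperbolic saddle in a real-analytic family of local diffeomorphisms is real-analytic jointly in the point and the parameter, see \citet{CFL}.

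\begin{proof}[Proof of Lemma \ref{lem:basic}]
The functions $h/x$ and $(1-h)/(1-x)$ extend to positive smooth functions on $[0,1]\times(0,\infty)$, and $R$ is their ratio. From \eqref{eq:h},
\[
R=\frac{q+p\omega}{1+\omega},\qquad \omega=\frac{z}{1+pz}\,(1+qz).
\]
Since $p>q$ and $\omega$ increases from $0$ to $\infty$ with positive derivative, $R$ increases from $q$ to $p$ with positive derivative. This gives $h_x>0$ on $(0,1)$, and $h_x$ equals $q$ and $1/p$ at the endpoints. Both fractions in \eqref{eq:h} increase with $q$, so $h_q>0$ and $R_q>0$ on $(0,1)$. Also, $R\le q+p\omega\le q+1+qz$. This proves (P1).

Property (P2) follows from
\[
h(x,q)-x=x(1-x)\left[\frac{q}{1-x+qx}-\frac1{1-x+px}\right].
\]
For $a>0$ the function $q(\cdot)$ is decreasing. By (P1), the order in (P3) is then preserved, and $R(\tilde y_t,q(\tilde x_t))\ge R(y_t,q(x_t))$. Taking $\tilde x_0=\tilde y_0=y_0$ gives the last claim of (P3).

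For (P4), let $0<y_t<x_t<1$. The gap $\logit x_t-\logit y_t$ increases in one period by
\[
\log R(x_t,q(y_t))-\log R(y_t,q(x_t))>0,
\]
so the triangle is invariant. Suppose that the orbit accumulates at a point of the open unit box. Then the gap has a finite positive limit, and the point lies off the diagonal. The increment is positive at that point, which contradicts the convergence of the gap. Hence all accumulation points lie on the edges $y=0$ and $x=1$.

Choose $r>0$ with $q(r)>1$. Then $x_{t+1}>x_t$ if $x_t\le r$, and $x_{t+1}\ge h(r,q(1))$ otherwise. So the orbit does not accumulate at $\eta_{00}$. By (P1) and (P2), every point of the two edges other than $\eta_{00}$ and $(1,\eta^+)$ belongs to one of the relatively open sets $\B(\eta_{10})$ and $\B(\eta_{11})$. Thus the orbit either enters one of these sets or converges to $(1,\eta^+)$. Finally, $y_{t+1}\ge h(y_t,q(1))$, and the iterates of $h(\cdot,q(1))$ tend to $1$ on $(\eta^+,1]$. This proves (P4).
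\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:w}]
On a complex neighborhood of the origin and of given parameter values, $T$ is holomorphic, $|\lambda|\ge\lambda_0>1$, and $\|DT(Z)-\lambda I\|\le c|Z|$. Choose a small $r$ with $\prod_{j\ge0}(1+2cr\lambda_0^{-j})\le2$. By induction on $k\le n$, the map $T^k$ has Lipschitz constant at most $2|\lambda|^k$ on the ball of radius $r|\lambda|^{-n}$. Since $T(\lambda^{-n-1}Z)-\lambda^{-n}Z=O(|\lambda|^{-2n})$, consecutive terms in \eqref{eq:Phi} differ by $O(|\lambda|^{-n})$ for $|Z|\le r/2$. The limit is therefore holomorphic in $Z$ and the parameters. It satisfies $D\Phi(0,0)=I$ and the functional equation, and the latter extends it to the whole quadrant.

Like $T$, the map $\Phi$ preserves both axes and commutes with the exchange of the coordinates. Property (P3) gives $\partial_\zeta\Phi_1\le0$. The inequality $\partial_\zeta\Phi_2>0$ holds near the origin. It propagates by the functional equation, because $DT$ has positive diagonal and nonpositive off-diagonal entries. This proves (P5). It follows that $\Phi$ maps $\{0<\zeta<\xi\}$ into the triangle of (P4).

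Let $\tau\in\TT$, and define $w(\xi)$ as the supremum of those $\zeta<\xi$ for which $\Phi(\xi,\zeta)\in\B(\eta_{10})$. It is positive, because this basin is relatively open and contains $\Phi(\xi,0)$. By (P3) and (P5), all $\zeta<w(\xi)$ lead to $\eta_{10}$. Now let $w(\xi)<\zeta'<\zeta<\xi$. By (P4), the second coordinate of the orbit of $\Phi(\xi,\zeta')$ has a limit of at least $\eta^+$. By (P3), the second coordinate of the orbit of $\Phi(\xi,\zeta)$ exceeds it by a fixed amount in log-odds. The latter orbit therefore converges to $\eta_{11}$.

Convergence to a hyperbolic attractor persists under small changes of the state and the parameters. Applied to $\eta_{10}$, this shows that $w$ is lower semicontinuous. Applied to $\eta_{11}$, it shows that $w$ is upper semicontinuous where $w(\xi)<\xi$; where $w(\xi)=\xi$, this is trivial. The invariance of the basins gives $w(\lambda\xi)=\lambda w(\xi)$. This proves (P6).

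If $\Phi(\xi,\xi)\in\B(\eta_{11})$, then $w(\xi)<\xi$ by openness. The converse follows from (P3). If $w(\xi)<\xi$, then $\Phi(\xi,w(\xi))$ lies in neither of the two open basins, and (P4) gives (P7).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
The Jacobian matrix at $(1,\eta^+)$ is lower triangular. Its diagonal entries are $\mu=1/p(\eta^+)\in(0,1)$ and $\nu=h_x(\eta^+,q(1))$, and $\nu>1$ because $R=1$ and $R_x>0$ at this point. Its lower-left entry is negative. Hence the local stable manifold is a graph $y=\psi_\tau(x)$, analytic in $(\tau,x)$, with $\psi_\tau'>0$ near $x=1$.

Fix $\xi$ and $\tau_1\in(\hat\tau,\tau^*)$. By (P7), for large $n$ the function
\[
(\tau,\zeta)\mapsto\Phi_2(\lambda^n\xi,\lambda^n\zeta)-\psi_\tau\big(\Phi_1(\lambda^n\xi,\lambda^n\zeta)\big)
\]
is analytic near $(\tau_1,w_{\tau_1}(\xi))$ and vanishes there. By (P5), its derivative in $\zeta$ is positive. The implicit function theorem gives an analytic zero $\zeta(\tau)\in(0,\xi)$. The corresponding orbit converges to the saddle, so $\zeta(\tau)=w_\tau(\xi)$ by (P6). This proves analyticity.

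Next, fix $\xi$ so small that $\Phi_1(\xi,\zeta)\ge\xi/2$ and $\Phi_2(\xi,\zeta)\ge\zeta/2$ for $0\le\zeta\le\xi$ and all $\tau$ near $\tau^*$. Write $w=w_\tau(\xi)$ and $(x_n,y_n)=\Phi(\lambda^n\xi,\lambda^nw)$. By (P7) and (P4), $y_n\to\eta^+$ and $y_n\le\eta^+$ for all $n$. By \eqref{eq:etaplus}, $\eta^+\to0$ as $\tau\uparrow\tau^*$, and thus $w\le2\eta^+\to0$.

For $\tau$ close to $\tau^*$ we have $q(y_n)\ge q(\eta^+)\ge e^{A/2}$. The odds of $x_n$ grow at least by this factor in each period, so $1-x_n\le(2/\xi)e^{-nA/2}$. Since $R(\eta^+,q(1))=1$, property (P1) gives
\[
\logit y_{n+1}-\logit y_n\le\log R(\eta^+,q(x_n))-\log R(\eta^+,q(1))\le c\,(1-x_n).
\]
Summing from $n$ to infinity, we obtain
\begin{equation}\label{eq:tail}
0\le\log(\eta^+/y_n)\le\logit\eta^+-\logit y_n\le c'e^{-nA/2},
\end{equation}
where $c$ and $c'$ do not depend on $n$ or $\tau$.

Let $E(\xi)=\partial_\zeta\Phi_2(\xi,0)$ at $\tau=\tau^*$. Differentiating the functional equation at $\zeta=0$ yields $E(e^A\xi)=e^{-A\varphi(\xi)}E(\xi)$. Since $E(0)=1$, it follows that $E(\xi)=\exp\big(-A\sum_{k\ge1}\varphi(e^{-kA}\xi)\big)$. As $w\to0$, for fixed $n$ we have
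\[
\lim_{\tau\uparrow\tau^*}\frac{y_n}{w}=e^{nA}E(e^{nA}\xi)=\exp\Big(A\sum_{k=0}^{n-1}\big(1-\varphi(e^{kA}\xi)\big)-A\sum_{k\ge1}\varphi(e^{-kA}\xi)\Big).
\]
Combining this with \eqref{eq:tail} and letting $n\to\infty$ proves \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:M}]
We write $M$ as the difference of a sum over forward iterates and a sum over backward iterates of $f$. We then find a point outside $[0,1]$ at which only the first sum blows up. In this proof $\lambda=e^A$ and $p=e^{\beta C}\lambda$, so that $p>\lambda>1$ and
\[
f(x)=\frac{px^2}{1+(p-1)x}+\frac{\lambda x(1-x)}{1+(\lambda-1)x}.
\]

\emph{Step 1: the graph of $f$.} The finite poles are $s_1=-1/(\lambda-1)$, with negative residue, and $s_2=-1/(p-1)\in(s_1,0)$, with positive residue. At infinity, $f(x)/x\to p/(p-1)-\lambda/(\lambda-1)<0$. Thus $f$ has degree three. It tends to $+\infty$ at both ends of $(-\infty,s_1)$ and to $-\infty$ at both ends of $(s_1,s_2)$. On $(s_2,\infty)$ it runs from $+\infty$ to $-\infty$, and $f'>0$ on $[0,1]$.

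Each of the intervals $(-\infty,s_1)$, $(s_1,s_2)$, $(s_2,0)$ and $(1,\infty)$ therefore contains a critical point. These are all four critical points, so \emph{all critical values of $f$ are real}. Call the last two $c_1$ and $c_2$. On $(s_2,\infty)$, we have $f'\ge0$ exactly on $[c_1,c_2]$.

The three zeros of $f$ are $0$, a point of $(s_2,c_1)$, and a point $\alpha_0>c_2$. In particular, $f>0$ on $(-\infty,s_1)$ and on $(0,\alpha_0)$. Since $f'(0)>1$, there is a fixed point $\bar x\in(s_2,0)$, and the four fixed points are $\bar x$, $0$, $1$ and $\infty$. Consequently, $f(x)<x$ on $(s_1,s_2)$ and on $(1,\infty)$, while $f(x)>x$ on $(s_2,\bar x)$ and on $(0,1)$. It follows that $f\le f(c_2)<\alpha_0$ on $[0,\infty)$ and that all orbits in $(0,\alpha_0)$ converge to $1$.

\emph{Step 2: the forward sum.} Since $f'(1)=1/p<1$, the function
\[
S(x)=\sum_{k\ge0}\big(1-f^k(x)\big)
\]
is holomorphic on the complex basin of attraction of $1$, an open set that contains $(0,\alpha_0)$. On $(0,1)$ all terms are positive, and each tends to $1$ as $x\downarrow0$. Hence $S(x)\to+\infty$ as $x\downarrow0$. From $S(x)=1-x+S(f(x))$ we deduce
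\begin{equation}\label{eq:blow}
S(x)\to+\infty\qquad\text{as }x\uparrow\alpha_0 .
\end{equation}

\emph{Step 3: the backward sum.} Let $g$ be the inverse of $f$ restricted to $(c_1,1)$. For small $r>0$, it maps $(-r,1)$ into itself. Let $\HH$ be the open upper half-plane. As $f$ has no critical value off the real line, $g$ continues to both half-planes. It is thus a holomorphic branch of $f^{-1}$ on the simply connected domain $V=(\mathbb C\setminus\mathbb R)\cup(-r,1)$. Off the real line it takes no real value, and $g'(0)=1/\lambda>0$. Hence $g(\HH)\subseteq\HH$ and $g(V)\subseteq V$.

By the Riemann mapping theorem and the Schwarz lemma, $g^n\to0$ geometrically, locally uniformly on $V$. By Koenigs' theorem, $\kappa=\lim\lambda^ng^n$ is holomorphic on $V$. Since $\kappa=\lambda^n\kappa\circ g^n$ and $g$ is injective, $\kappa$ vanishes only at $0$. Therefore
\[
H(x)=\sum_{k\ge1}g^k(x)-\frac{\log\kappa(x)}{A}
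\]
is holomorphic on $(\mathbb C\setminus\mathbb R)\cup(0,1)$, with the logarithm chosen real on $(0,1)$. Its real part extends continuously to $V\setminus\{0\}$ and satisfies
\begin{equation}\label{eq:H}
\re H(x)=\sum_{k=1}^n\re g^k(x)-n+\re H(g^n(x)).
\end{equation}
For $x=\varphi(\xi)$ we have $g^k(x)=\varphi(\lambda^{-k}\xi)$ and $\kappa(x)=\xi$. Hence
\begin{equation}\label{eq:diff}
M(\xi)=S(\varphi(\xi))-H(\varphi(\xi)).
\end{equation}

\emph{Step 4: $\re H(x)$ stays bounded as $x\to\alpha_0$ in $\HH$.} The restriction of $g$ to $\HH$ extends continuously to the real line as a map into the sphere, because its cluster set at a real point is a connected subset of a finite fiber of $f$. Using this extension, put $\alpha_n=g^n(\alpha_0)$, so that $f(\alpha_{n+1})=\alpha_n$. No $\alpha_n$ equals $0$ or $\infty$, since these points are fixed by $f$. By \eqref{eq:H}, it suffices to show that some $\alpha_n$ lies in $V$.

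This is clear unless all $\alpha_n$ are real, so suppose that they are. For $n\ge1$, the map $f$ sends points of $\HH$ arbitrarily close to $\alpha_n$ into $\HH$, and therefore $f'(\alpha_n)\ge0$. We have $\alpha_1<0$, because $f<\alpha_0$ on $[0,\infty)$. Inductively, $\alpha_n<0$ for all $n\ge1$, because $f\ge0$ on $[0,c_2]$ and $f'<0$ on $(c_2,\infty)$. Since $f>0$ on $(-\infty,s_1)$, it follows that
\[
\alpha_n\in(s_1,s_2)\cup[c_1,0)\qquad\text{for }n\ge2 .
\]
We claim that $f(\alpha_n)<\alpha_n$ for $n\ge2$. On $(s_1,s_2)$ this holds by Step 1. If $\alpha_n\in[c_1,0)$ and $f(\alpha_n)\ge\alpha_n$, then $f$ maps $[\alpha_n,0]$ into itself, which contradicts $f^n(\alpha_n)=\alpha_0$. This proves the claim.

Thus $\alpha_1<\alpha_2<\dots<0$, and the sequence converges to a fixed point, either $\bar x$ or $0$. The limit cannot be $\bar x$, since $f(x)>x$ immediately to its left. Hence $\alpha_n\in(-r,0)\subset V$ for large $n$.

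\emph{Step 5: conclusion.} Suppose that $M$ is constant. By \eqref{eq:diff}, $S-H$ is constant on $(0,1)$. Around each point of $(0,\alpha_0)$, take a disc contained in the complex basin of $1$. The union of the upper halves of these discs is connected, so $S-H$ is constant on it by the identity theorem. By \eqref{eq:blow}, $\re S$ is unbounded on this set in every neighborhood of $\alpha_0$. This contradicts Step 4.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mono}]
For $a\le0$, both components of $T_\tau(x,y)$ are nondecreasing in $x$, $y$ and $\tau$ by (P1). The orbit under $\tau'$ therefore dominates the orbit under $\tau$. This proves (1), and also (2) for $a\le0$.

Let $a>0$, and suppose that a state lies in both sets in (2). It is interior, since the edges are invariant. As $q\le R\le p$, convergence to $\eta_{11}$ requires $p_\tau(1)\ge1$, and convergence to $\eta_{00}$ requires $q_{\tau'}(0)\le1$. For the tax $\tau$ we thus have $p(x)\ge e^{A(1-x)}$ and $q(x)\le e^{-Ax}$.

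We show that $d_\tau$ is increasing. Write $d_\tau(x)=xu+(1-x)v$, where $u>v$ are the two fractions in \eqref{eq:h}, and put $k=Ax(1-x)$. Then
\[
d_\tau'(x)=u-v+(1-k)\left[\frac{u(1-u)}{1-x}+\frac{v(1-v)}{x}\right].
\]
This is positive for $k\le1$. For $k>1$, the function $s\mapsto se^{-ks}$ decreases on $[1,\infty)$, and so
\[
1-u\le\frac{1-x}{x}\,e^{-k/x}\le(1-x)e^{-k},\qquad v\le\frac{x}{1-x}\,e^{-k/(1-x)}\le xe^{-k}.
\]
Hence $d_\tau'(x)\ge1-(2k-1)e^{-k}>0$.

Let $m_t$ be the smaller coordinate of the orbit under $\tau$, and let $m_t'$ be the larger coordinate of the orbit under $\tau'$. By (P1), $m_{t+1}\le d_\tau(m_t)$ and $m'_{t+1}\ge d_{\tau'}(m'_t)\ge d_\tau(m'_t)$. By induction, $m_t\le m'_t$ for all $t$. This contradicts $m_t\to1$ and $m'_t\to0$, and proves (2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:law}]
Near the origin, $\Phi$ is a diffeomorphism that preserves both axes, and $D\Phi=I+O(\eps)$ at distance $O(\eps)$. Hence the local preimage of $[0,\eps]^2$ differs from $[0,\eps]^2$ by a set of area $O(\eps^3)$. By (P6) and symmetry,
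\[
P_\eps=1-\frac2{\eps^2}\int_0^\eps w(\xi)\,d\xi+O(\eps),
\]
locally uniformly in all parameters. This is \eqref{eq:law} with
\[
\Lambda(\tau,\theta)=1-2\lambda^{2\theta}\int_0^{\lambda^{-\theta}}w_\tau(\xi)\,d\xi .
\]
By (P6), $\Lambda$ takes values in $[0,1]$, has period one in $\theta$, and is continuous in $\theta$ and all parameters. It is constant in $\theta$ if and only if $\int_0^\rho w$ is proportional to $\rho^2$, that is, if and only if $w(\xi)/\xi$ is constant.

Take $(\hat\tau,\tau^*)$ as in Appendix \ref{app:A}. For these taxes the diagonal without $\eta_{00}$ lies in $\B(\eta_{11})$. This proves (1).

By Lemma \ref{lem:M} and $M(e^A\xi)=M(\xi)$, there are arbitrarily small $\xi_1,\xi_2$ with $M(\xi_1)\ne M(\xi_2)$. By Lemma \ref{lem:limit}, the function
\[
\tau\mapsto w_\tau(\xi_1)/\xi_1-w_\tau(\xi_2)/\xi_2
\]
is analytic on $(\hat\tau,\tau^*)$ and is nonzero for all $\tau$ close to $\tau^*$. Its zeros therefore have no accumulation point in $(\hat\tau,\tau^*]$. At all other taxes in $(\hat\tau,\tau^*)$, the function $\Lambda(\tau,\cdot)$ is nonconstant.

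Finally, let $\tau\le\hat\tau$ be effective. By symmetry, (P6) and (P7), there is $\xi_1$ with $w(\xi_1)<\xi_1$, and $\Phi_1(\lambda^n\xi_1,\lambda^n\xi_1)\to1$. The continuous function $\xi\mapsto\Phi_1(\xi,\xi)$ thus takes every value in $(0,1)$. Since $\tau\le\hat\tau$, the map $d$ has a fixed point in $(0,1)$, and this value is taken at some $\xi_2$. By (P7), $w(\xi_2)=\xi_2$. Hence $w(\xi)/\xi$ is not constant. This proves (2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Write $\theta_\eps(\tau)=\log(1/\eps)/\log\lambda$. By Proposition \ref{prop:law}, the interior of $I$ contains a tax $\tau_0$ for which $\Lambda(\tau_0,\cdot)$ is nonconstant. By continuity, there are $\theta^+,\theta^-$, $\delta_0>0$ and a nondegenerate interval $J\subset I$ around $\tau_0$ such that
\[
\Lambda(\tau,\theta^+)-\Lambda(\tau',\theta^-)\ge2\delta_0\qquad\text{for all }\tau,\tau'\in J .
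\]
As $\tau$ crosses $J$, the value $\theta_\eps(\tau)$ moves monotonically through an interval whose length is a fixed positive multiple of $\log(1/\eps)$. It therefore passes alternately through $\theta^++\mathbb Z$ and $\theta^-+\mathbb Z$ a number of times proportional to $\log(1/\eps)$. By \eqref{eq:law}, this gives the lower bound for all $\delta\le\delta_0$.

For the upper bound, note that $\Lambda$ is uniformly continuous on $I\times\mathbb R$ and that $\theta_\eps$ has Lipschitz constant $O(\log(1/\eps))$ on $I$. By \eqref{eq:law}, for small $\eps$ two taxes whose likelihoods differ by at least $\delta$ are at distance at least $c/\log(1/\eps)$, with $c>0$ independent of $\eps$. This proves (1).

The function $W(\tau,\theta)=\lambda^\theta w_\tau(\lambda^{-\theta})$ is continuous, has period one in $\theta$, and is nonconstant at $\tau_0$. Choose $s\in(0,1)$ strictly between the minimum and the maximum of $W(\tau_0,\cdot)$. Uniformly for $\tau\in I$, the state $(\eps/2,s\eps/2)$ equals $\Phi(\xi,\zeta)$ with $\xi=(\eps/2)(1+O(\eps))$ and $\zeta/\xi=s+O(\eps)$. Hence
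\[
\frac{\zeta-w_\tau(\xi)}{\xi}=s-W\big(\tau,\theta_{\eps/2}(\tau)\big)+o(1).
\]
By the argument above, this expression alternates in sign at least a positive multiple of $\log(1/\eps)$ times as $\tau$ crosses a small interval around $\tau_0$. By (P6), the limit of the orbit alternates between $\eta_{11}$ and $\eta_{10}$. Only finitely many open basins are involved, so the same holds for all nearby initial states. This proves (2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
For $a\le0$, use Proposition \ref{prop:mono}. Let $a>0$. If $\tau\ge\tau^*$, then $q\ge1$ on $[0,1]$, so each coordinate dominates the corresponding orbit of $h(\cdot,1)$. By (P2), $\B_\tau(\eta_{11})=(0,1]^2$. If $\tau_0<\tau^*$, apply Proposition \ref{prop:count}(2) to an interval in $(\max\{\tau_0,\hat\tau\},\tau^*)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mirror}]
From \eqref{eq:h}, $1-h(x,q)=h(1-x,1/p)$ and $1/p_\tau(y)=q_{\sigma-\tau}(1-y)$. Hence $(x,y)\mapsto(1-x,1-y)$ conjugates $T_\tau$ to $T_{\sigma-\tau}$ and exchanges $\eta_{00}$ with $\eta_{11}$. The map $\tau\mapsto\sigma-\tau$ reverses the order of taxes, so the claim follows from Proposition \ref{prop:count}(1).
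\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:other}]
The proof of Proposition \ref{prop:law} gives $P_\eps(s)=\Lambda\big(s,\log(1/\eps)/\log\lambda(s)\big)+O(\eps)$ uniformly in $s$, with $\Lambda$ uniformly continuous. Part (1) follows exactly as the lower bound in Proposition \ref{prop:count}. In part (2), the second argument of $\Lambda$ does not depend on $s$. For small $\eps$, each reversal of size $\delta$ then requires a change in $s$ that is bounded below independently of $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:beta}]
By symmetry and dominated convergence, it suffices to consider the initial state $(\eps X,\eps Y)$ for fixed $0<Y<X<1$ and large $\beta$. Let $n=\lceil\ell/Q\rceil$. As long as both coordinates are exponentially small in $\beta$, we have $q=e^{\beta Q}(1+o(1))$, and $q\le R\le3q$ by (P1). By induction, both log-odds equal $\beta(tQ-\ell)+O(1)$ for $t\le n$. At time $n$ they equal $\beta\Omega+O(1)$, where $\Omega>0$. By \eqref{eq:etaplus}, $\logit\eta^+=\beta U+o(1)$. If $\Omega>U$, the orbit converges to $\eta_{11}$ by (P4).

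Now let $\Omega<\Omega'<U$, and put $m=1-U/(2a)$. Then $Q/a<m<1$. Choose
\[
Q/a<l<l'<m<m'<1\qquad\text{with}\qquad U-2a(1-m')>\Omega',
\]
and define $r$ by $\logit r=\beta\Omega'$. Uniformly on $[l,1]$, both $q(x)$ and $1/p(x)$ tend to zero, and
\[
\frac{1/q(x)-1}{p(x)-1}=(1+o(1))\,e^{\beta(U-2a(1-x))}.
\]
By (P2), for large $\beta$ we have $d(x)>x$ on $[l,l']$ and $d(x)<x$ on $[m',r]$. Moreover, $d(x)-x\to0$ uniformly on $[l,1]$, and $r\to1$. Hence $d$ maps $[l,r]$ into itself. Since $y_n\in[l,r]$, property (P3) gives $y_t\le r$ for all $t\ge n$. The orbit does not converge to $\eta_{11}$. This proves (1).

As $2a>C$, the interval $C/2<\gamma<\min\{C,(a+C)/3\}$ is nonempty. On it, $\tau\in\TT$ and $0<U<Q$. On a compact subinterval, $U/Q$ is bounded away from $0$ and $1$. For large $\ell$, the ratio $\Omega/Q=\lceil\ell/Q\rceil-\ell/Q$ runs through $(0,1)$ as often as we wish while $\tau$ crosses this subinterval. We can thus choose any prescribed number of increasing taxes at which $\Omega>U$ and $\Omega<U$ alternate. Applying (1) to each of them proves (2).
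\end{proof}

\begin{proof}[Proof of Example \ref{ex}]
Here $a=0.5$, $C=0.7$ and $\tau^*=0.4$. By \eqref{eq:h}, $h(x,q)$ differs from $qz/(1+qz)$ by at most $x$.

For $\tau=0.015$ we have $q(y)=e^{23-100y}$, which gives $x_1<0.047$ and $y_1>0.037$. The odds of $y_2$ thus exceed $0.037\,e^{18.3}>e^{14.9}$. The odds of $\eta^+$ are $(e^{77}-1)/(e^{63}-1)<e^{14.1}$. By (P4), the limit is $\eta_{11}$.

For $\tau=0.03$ we have $q(y)=e^{26-100y}$ and $p(y)=e^{166-100y}$, which gives $0.43<y_1<0.45$. By (P2), $|d(x)-x|\le e^{-14}$ on $[0.4,1]$, and $d(x)>x$ on $[0.4,0.5]$. On $[0.99,0.995]$ we have $z(p-1)<199e^{67}<e^{73}-1\le1/q-1$, so $d(x)<x$. Hence $d$ maps $[0.4,0.995]$ into itself, and $y_t\le0.995$ for all $t$ by (P3). The odds of $\eta^+$ are now $(e^{74}-1)/(e^{66}-1)>199$, so $\eta^+>0.995$. By (P4), the limit is $\eta_{10}$.
\end{proof}

\end{document}
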